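\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\NE}{NE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}

\title{Breaking Welfare Ties Between Pure Nash Equilibria of Multiplayer
\(C^2\) Games Takes Exactly \(nd+1\) Linear Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider games in which each of \(n\geq2\) players chooses from an open
subset of \(\R^d\). Call a finite-dimensional linear space of payoff
perturbations separating if, for every base game, almost every perturbation
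in it gives distinct pure Nash equilibria distinct utilitarian welfare.
Nehzati showed that the cubic polynomials are separating for \(C^2\) games,
by a transversality argument that needs at least \(2nd+1\) parameters. We
prove that the least dimension of a separating space is \(nd+1\), both when
games and perturbations are \(C^2\) and when they are \(C^\infty\). Linear
subsidies on own strategies, together with one further perturbation that does
not depend on the game, attain this dimension. In the \(C^\infty\) case the
further perturbation can be a polynomial. Conversely, for every space of
dimension at most \(nd\), some base game of the same regularity has
welfare-tied equilibria for a set of perturbations of positive measure.
\end{abstract}

\section{Intuition}\label{sec:intuition}

Let \(n\geq2\) players choose strategies from an open set
\(X\subseteq\R^d\), and put \(N:=nd\). Nehzati~\cite{nehzati} proved that
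adding a random cubic polynomial to the payoffs of a \(C^2\) game almost
surely leaves no two pure equilibria with the same welfare. The proof needs
the perturbations to move \(2N+1\) quantities independently, namely the
first-order conditions at two profiles and the welfare difference between
them. How many parameters are really needed, if one linear family of
perturbations must work for every base game? We show that the answer is
\(N+1\).

Spend \(N\) parameters on linear subsidies and one on a fixed perturbation
\(q\), so that player \(i\) receives
\[
u_i(x)+a_i\cdot x_i+s\,q_i(x).
\]
Fix a profile \(x\). The triples \((a,s,w)\) for which \(x\) satisfies the
first-order conditions and has welfare \(w\) form a line in \(\R^{N+2}\).
Its direction depends on \(q\) and \(x\), but not on \(u\). Along a branch of
equilibria, the graph of welfare is therefore a hypersurface ruled by lines
whose directions we control. If two branches tie on an open set of
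parameters, their common graph is ruled twice. Doubly ruled hypersurfaces
exist, hyperplanes among them. We construct \(q\) whose directions exclude a
second ruling, even when the two graphs are only \(C^1\) and agree only on a
set of positive measure.

With \(N\) parameters, a profile is normally an equilibrium for at most one
parameter value, and the lines shrink to points. Making two branches tie then
amounts to solving one linear first-order equation for the base game. We
solve it on a set of positive measure, and we treat degenerate families
separately.

The closest earlier result is that of~\cite{nehzati}. Its cubic probe has
dimension \(n\binom{N+3}{3}\), and its general probes, which control first
jets at two points, have dimension at least \(2n(N+1)\). For two players with
scalar strategies these numbers are \(20\) and \(12\), while the minimum is
\(3\). Probes come from Hunt, Sauer, and Yorke~\cite{hsy}. Anderson and
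Zame~\cite{az} developed finite prevalence for economic models, and
Shannon~\cite{shannon} extended prevalent transversality to Lipschitz maps.
We know of no earlier work on the least dimension of a probe for welfare
separation.

Several of our tools are borrowed. The small-scale estimates are simple forms
of Dorronsoro's theorem~\cite{dorronsoro} and of the Marcinkiewicz
integral~\cite[Chapter~I]{stein}. Solving a differential equation off a
family of thin gaps follows Alberti~\cite{alberti}. The count of Taylor
coefficients for smooth games adapts Hilbert's argument on
superpositions; see~\cite{vitushkin}. That multiply ruled varieties are
special is a classical theme of projective geometry; see, for
example,~\cite{mp}.

\section{Setup}\label{sec:setup}

Throughout, \(n\geq2\), \(d\geq1\), \(N=nd\), and \(X\subseteq\R^d\) is open
and nonempty. A game of class \(C^r\) is an element of
\(\U^r:=C^r(X^n,\R)^n\), and \(\NE(u)\) is its set of pure-strategy Nash
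equilibria. As in~\cite{nehzati}, write
\[
W(u,x):=\sum_{i=1}^n u_i(x),
\qquad
F(u,x):=\bigl(D_iu_i(x)\bigr)_{i=1}^n\in\R^N,
\]
where \(D_i\) differentiates in player \(i\)'s strategy \(x_i\). Every
equilibrium satisfies \(F(u,x)=0\). We identify derivatives of scalar
functions with gradients and write \(B_R\) for the ball of radius \(R\) about
the origin of \(\R^N\).

The game \(u\) \emph{has a tie} if \(W(u,x)=W(u,y)\) for some distinct
\(x,y\in\NE(u)\).

\begin{definition}[Separating space]
A finite-dimensional linear subspace \(P\subseteq\U^r\) is \emph{separating
for \(\U^r\)} if, for every \(u\in\U^r\), the game \(u+p\) has no tie for
Lebesgue almost every \(p\in P\).
\end{definition}

The set of \(p\) for which \(u+p\) has a tie is Borel, because it is closed
once the tied pair is confined to a compact set of pairs of distinct
profiles. By Fubini's theorem, a finite-dimensional space that contains a
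separating space is itself separating.

\begin{theorem}[Least dimension]\label{thm:main}
Let \(n\geq2\) and \(r\in\{2,\infty\}\). The least dimension of a separating
space for \(\U^r\) is \(nd+1\).
\end{theorem}

The lower bound is Theorem~\ref{thm:lower}. The upper bounds are
Theorem~\ref{thm:C2} for \(r=2\) and Theorem~\ref{thm:smooth} for
\(r=\infty\). Both use a space of the form
\[
P_q:=\{\ell^a+sq:a\in\R^N,\ s\in\R\},
\qquad
\ell^a_i(x):=a_i\cdot x_i.
\]

\section{No welfare ties with \texorpdfstring{\(nd+1\)}{nd+1} parameters}
\label{sec:upper}

\subsection{Ruled welfare graphs}

For \(u\in\U^2\), define the \(C^1\) map
\[
Z_u(x):=\bigl(-F(u,x),\ W(u,x)-x\cdot F(u,x)\bigr)\in\R^N\times\R.
\]
Given \(u,q\in\U^2\), write
\[
G=(g,\lambda):=Z_q,
\qquad
Y(x,s)=\bigl(\alpha(x,s),v(x,s)\bigr):=Z_u(x)+sG(x).
\]
In the game \(u+\ell^a+sq\), the profile \(x\) satisfies the first-order
conditions and has welfare \(w\) exactly when \(Y(x,s)=(a,w)\).

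A \emph{branch} on an open set \(O\subseteq\R^{N+1}\) is a map
\(\hat x:O\to X^n\) such that \((a,s)\mapsto(\hat x(a,s),s)\) is a \(C^1\)
diffeomorphism onto an open set, with inverse
\((x,s)\mapsto(\alpha(x,s),s)\).

\begin{lemma}[Two tied branches]\label{lem:branches}
Suppose that \(u+\ell^a+sq\) has a tie for a set of \((a,s)\) of positive
measure. Then there are branches \(\hat x,\hat y\) on a common open set
\(O\), nowhere equal, such that the \(C^1\) function
\[
\Gamma(a,s):=v(\hat x(a,s),s)-v(\hat y(a,s),s)
\]
vanishes on a set of positive measure.
\end{lemma}

\begin{proof}
The map \((x,s)\mapsto(\alpha(x,s),s)\) is \(C^1\) between spaces of equal
dimension, so its critical values form a null set. Its regular points are
covered by countably many open sets on which it is a diffeomorphism. Some
pair of the resulting branches accounts for ties on a set of positive
measure. Let \(O\) be the set on which both are defined and differ.
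\end{proof}

\subsection{Two estimates at small scales}

Fix positive numbers \(\delta_1,\delta_2,\ldots\) with
\begin{equation}\label{eq:scales}
\delta_{j+1}\leq8^{-j}\delta_j.
\end{equation}
Statements at scale \(\delta_j\) are meant for all large \(j\), and series
start where their terms become defined. Constants do not depend on \(j\), but
may depend on the base point and on the radius \(R\).

\begin{lemma}[Deviations from affinity are square summable]\label{lem:square}
Let \(H\) be a \(C^1\) map from an open subset of \(\R^N\) to \(\R^{N+1}\).
For almost every \(x\) there are vectors \(m_j\), linear maps
\(L_j^H\to DH(x)\), and smooth maps \(H_j:\R^N\to\R^{N+1}\) such that, for
every \(R\),
\[
\delta_j^{-1}H(x+\delta_j\xi)=m_j+L_j^H\xi+H_j(\xi)+O(2^{-j})
\quad\text{uniformly for }\xi\in B_R,
\]
and \(\sum_j\|H_j\|_{W^{1,2}(B_R)}^2<\infty\).
\end{lemma}

\begin{proof}
The claim is local, so assume that \(H\) is \(C^1\) on \(\R^N\) with compact
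support. Let \(H^\sigma\) be its Gaussian smoothing, with Fourier multiplier
\(\exp(-\sigma^2|\cdot|^2)\). Then \(|H-H^\sigma|\leq C\sigma\) and
\(|D^2H^\sigma|\leq C/\sigma\). Put
\[
\sigma_j:=2^j\delta_j,
\qquad
L_j^H:=DH^{\sigma_j}(x),
\qquad
E_j:=H^{\sigma_{j+1}}-H^{\sigma_j}.
\]
Since \(\sigma_{j+1}\leq2^{-j}\delta_j=\delta_j^2/\sigma_j\), we have
\[
H(x+\delta_j\xi)
=H^{\sigma_j}(x)+\delta_jL_j^H\xi+E_j(x+\delta_j\xi)+O(2^{-j}\delta_j).
\]
Let \(H_j(\xi)\) be \(\delta_j^{-1}E_j(x+\delta_j\xi)\) minus its mean over
\(B_1\). The multipliers that produce the \(E_j\) are nonnegative and sum to
at most one. Plancherel's theorem therefore gives
\[
\int_{\R^N}\sum_j\int_{B_R}|DE_j(x+\delta_j\xi)|^2\,d\xi\,dx
=|B_R|\sum_j\|DE_j\|_2^2\leq|B_R|\,\|DH\|_2^2.
\]
Hence, for almost every \(x\), the series \(\sum_j\|DH_j\|_{L^2(B_R)}^2\)
converges for every integer \(R\). Poincar\'e's inequality completes the
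proof.
\end{proof}

\begin{lemma}[Values near a zero set are summable]\label{lem:marcinkiewicz}
Let \(\Gamma\) be a \(C^1\) function on an open subset of \(\R^{N+1}\). At
almost every zero \(z\) of \(\Gamma\), and for every \(R\),
\begin{equation}\label{eq:marcinkiewicz}
\sum_j\delta_j^{-N-2}\int_{|w-z|\leq R\delta_j}|\Gamma(w)|\,dw<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Assume again that \(\Gamma\) is globally \(C^1\) with compact support. Let
\(K\) be a compact set of zeros and \(\rho\) the distance to \(K\), so that
\(|\Gamma|\leq C\rho\). The integral of the series over \(z\in K\) is at most
\[
C\int_{\rho\leq R\delta_1}\ \sum_{j:\,R\delta_j\geq\rho(w)}
\frac{\rho(w)}{\delta_j}\,dw.
\]
By \eqref{eq:scales} the integrand is at most \(2R\), so this is finite.
\end{proof}

\subsection{What ties imply about the perturbation}

Ties improve the square summability in Lemma~\ref{lem:square} to summability
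for one component of \(G\). Write \(\Delta_bh(\xi):=h(\xi+b)-h(\xi)\). For an
\((N+1)\times N\) matrix \(L\) and \(w\in\R^{N+1}\), let \(\det(L,w)\) be the
determinant obtained by appending \(w\) as a last column.

\begin{proposition}[Ties force summability]\label{prop:summable}
Let \(u,q\in\U^2\), with \(g\) injective. Suppose that \(u+\ell^a+sq\) has a
tie for a set of \((a,s)\) of positive measure. Then, for every \(x\) in a set
of positive measure, there are linear maps \(L_j\to DG(x)\) and vectors
\(b_{l,j}\to b_l\neq0\) in \(\R^N\), for \(l=0,\ldots,N+1\), such that
\begin{equation}\label{eq:summable}
\sum_j\int_{B_1}\Bigl|\mathcal D_j\det\bigl(L_j,\
\delta_j^{-1}G(x+\delta_j\xi)\bigr)\Bigr|\,d\xi<\infty,
\end{equation}
where \(\mathcal D_j:=\Delta_{b_{0,j}}\cdots\Delta_{b_{N+1,j}}\) acts on
\(\xi\).
\end{proposition}

\begin{proof}
Take \(\hat x,\hat y,\Gamma\) from Lemma~\ref{lem:branches}. The zeros of
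\(\Gamma\) that satisfy \eqref{eq:marcinkiewicz} form a set of positive
measure, and so does their image under \((a,s)\mapsto(\hat x(a,s),s)\). By
Fubini's theorem, for a set of \(x\) of positive measure this image contains
\((x,s_l)\) for \(N+2\) distinct numbers \(s_0,\ldots,s_{N+1}\). Fix such an
\(x\) at which Lemma~\ref{lem:square} applies to both \(Z:=Z_u\) and \(G\).

\emph{Step 1: follow a line of the second branch.}
Fix \(l\), and put \(s:=s_l\), \(z:=(\alpha(x,s),s)\), and \(y:=\hat y(z)\).
Suppressing \(j\), write
\[
\delta:=\delta_j,\qquad
\Lambda:=L_j^Z+sL_j^G,\qquad
K:=Z_j+sG_j,\qquad
h=h_{l,j}:=\det(\Lambda,K).
\]
The first \(N\) rows of \(\Lambda\) form a matrix \(\Lambda'\) that converges
to the invertible matrix \(D_x\alpha(x,s)\). Set
\[
b=b_{l,j}:=(\Lambda')^{-1}\bigl(g(y)-g(x)\bigr).
\]
Its limit is nonzero because \(g\) is injective and \(y\neq x\).

For \(\xi\in B_R\) and \(\sigma\in[0,1]\), put
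\[
s':=s+\delta\sigma,\quad
z':=\bigl(\alpha(x+\delta\xi,s'),s'\bigr),\quad
y':=\hat y(z'),\quad
z'':=z'+\delta\bigl(g(y'),1\bigr),
\]
and define \(T=T(\xi,\sigma)\) by \(\hat x(z'')=x+\delta T\). Then \(T\) is
bounded, and the chain rule shows that \(D_\xi T\to I\) uniformly as
\(j\to\infty\). Since \(z''=(\alpha(y',s'+\delta),s'+\delta)\), we have
\(\hat y(z'')=y'\). Comparing the two branches at \(z'\) and at \(z''\) gives
the exact identity
\[
Y(x+\delta T,s'+\delta)-Y(x+\delta\xi,s')
=\delta G(y')+\bigl(0,\ \Gamma(z'')-\Gamma(z')\bigr).
\]
The left side equals
\(Y(x+\delta T,s)-Y(x+\delta\xi,s)+\delta G(x)+O(\delta^2)\), and
\(G(y')=G(y)+O(\delta)\). Dividing by \(\delta\) and using
Lemma~\ref{lem:square}, we obtain
\[
\Lambda(T-\xi)+K(T)-K(\xi)
=G(y)-G(x)+\delta^{-1}\bigl(0,\ \Gamma(z'')-\Gamma(z')\bigr)+O(2^{-j}).
\]
Take first the top \(N\) rows of this equation, and then apply
\(\det(\Lambda,\,\cdot\,)\) to it. With \(c:=\det(\Lambda,G(y)-G(x))\), the
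results are
\begin{align}
|T-\xi-b|&\leq C\bigl(|K(T)|+|K(\xi)|+2^{-j}\bigr),\label{eq:shift}\\
|h(T)-h(\xi)-c|&\leq
C\bigl(\delta^{-1}|\Gamma(z')|+\delta^{-1}|\Gamma(z'')|+2^{-j}\bigr).
\label{eq:height}
\end{align}

\emph{Step 2: sum the errors.}
For \(t,\sigma\in[0,1]\), the map \(T_t(\xi):=(1-t)(\xi+b)+tT(\xi,\sigma)\)
has derivative within \(1/2\) of \(I\). It is therefore injective on \(B_R\),
with Jacobian at least \(2^{-N}\), and its image lies in a fixed ball
\(B_{R'}\). Put \(\beta_j:=\|K\|_{W^{1,2}(B_{R'})}\). By \eqref{eq:shift},
the Cauchy--Schwarz inequality, and a change of variables,
\[
\int_{B_R}|h(T)-h(\xi+b)|\,d\xi
\leq\int_0^1\!\!\int_{B_R}|Dh(T_t)|\,|T-\xi-b|\,d\xi\,dt
\leq C\beta_j(\beta_j+2^{-j}).
\]
This is summable in \(j\) by Lemma~\ref{lem:square}.

The maps sending \((\xi,\sigma)\) to \((z'-z)/\delta\) and to
\((z''-z)/\delta\) are bounded. Their derivatives converge uniformly to the
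derivative of \((\alpha,s)\) at \((x,s)\), which is invertible. Another change
of variables and \eqref{eq:marcinkiewicz} show that the integral of the right
side of \eqref{eq:height} over \(B_R\times[0,1]\) is summable. Consequently
\[
\sum_j\|\Delta_{b}h-c\|_{L^1(B_R)}<\infty
\qquad\text{for every }R.
\]
The other differences in \(\mathcal D_j\) have bounded steps and annihilate
the constant \(c\). Thus
\(\sum_j\|\mathcal D_jh_{l,j}\|_{L^1(B_1)}<\infty\) for each \(l\).

\emph{Step 3: eliminate the base game.}
The expression \(\det(L_j^Z+sL_j^G,\ Z_j(\xi)+sG_j(\xi))\) is a polynomial in
\(s\) of degree at most \(N+1\). Lagrange interpolation recovers its
coefficient of \(s^{N+1}\):
\[
\det\bigl(L_j^G,G_j(\xi)\bigr)
=\sum_{l=0}^{N+1}\frac{h_{l,j}(\xi)}{\prod_{k\neq l}(s_l-s_k)}.
\]
Hence \(\sum_j\|\mathcal D_j\det(L_j^G,G_j)\|_{L^1(B_1)}<\infty\). Since
\(\mathcal D_j\) annihilates affine functions, Lemma~\ref{lem:square} turns
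this into \eqref{eq:summable} with \(L_j:=L_j^G\).
\end{proof}

\subsection{The probe}

Let \(e\in\R^N\) be the first coordinate vector, which belongs to player 1,
and let \(\Pi\) be the orthogonal projection onto player 1's coordinates. For
\(\psi\in C^2(\R^N)\), define \(q\) by
\begin{equation}\label{eq:q}
q_1:=-\tfrac12|x_1|^2+\psi(x),\qquad
q_2:=-\tfrac12|x_2|^2+e\cdot x,\qquad
q_i:=-\tfrac12|x_i|^2\quad(i\geq3).
\end{equation}
The restriction of \(P_q\) to \(X^n\) has dimension \(N+1\), and
\begin{equation}\label{eq:G}
g(x)=x-\Pi D\psi(x),
\qquad
\lambda(x)=\tfrac12|x|^2+e\cdot x+\psi(x)-x\cdot\Pi D\psi(x).
\end{equation}

We choose \(\psi\) so that the oscillations of \(G\) are not summable. Put
\[
\Omega:=\{\omega\in\R^N:|\omega|<1,\ e\cdot\omega>\tfrac12\},
\]
and let \((\omega^{(k)})_{k\geq5}\) be a dense sequence in \(\Omega\). Divide
the positive integers into consecutive blocks \(I_5,I_6,\ldots\) with
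\(|I_k|=2^{6k}\). For \(j\in I_k\), put \(c_j:=2^{-5k}\) and
\(\omega_j:=\omega^{(k)}\).

\begin{lemma}[An oscillating perturbation]\label{lem:probe}
There are scales satisfying \eqref{eq:scales}, functions
\(A_j:\R^N\to[0,1]\), and \(\psi\in C^2(\R^N)\) with the following
properties.
\begin{enumerate}
\item[(a)] The operator norm of \(D^2\psi\) is everywhere at most \(1/4\).
\item[(b)] For almost every \(x\), we have
\(\sum_{j\in I_k}c_jA_j(x)\geq2^{k-1}\) for all large \(k\).
\item[(c)] For every \(x\) and \(R\), the map
\(\xi\mapsto\delta_j^{-1}G(x+\delta_j\xi)\) differs on \(B_R\) from an affine
map by
\[
c_jA_j(x)\sin\bigl(\omega_j\cdot\xi+\omega_j\cdot x/\delta_j\bigr)
\bigl(\Pi\omega_j,\ x\cdot\Pi\omega_j\bigr)+O(2^{-j}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth \(\chi:\R\to[0,1]\) that equals one on \([-1,1]\) and vanishes
outside \((-2,2)\). For \(j\in I_k\), define recursively
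\[
S_j:=\sum_{i\in I_k,\ i<j}\varphi_i,
\qquad
A_j:=\chi(2^kS_j),
\qquad
\varphi_j(x):=c_jA_j(x)\cos(\omega_j\cdot x/\delta_j),
\]
and put \(\psi_j:=\delta_j^2\varphi_j\) and \(\psi:=\sum_j\psi_j\). The
functions \(S_j\) and \(A_j\) are determined before \(\delta_j\) is chosen,
and they are smooth with bounded derivatives. Choose \(\delta_j\) so small
that \eqref{eq:scales} is maintained and
\begin{gather}
\delta_j\bigl(1+\|A_j\|_{C^1}+\|\psi_1+\cdots+\psi_{j-1}\|_{C^3}\bigr)
\leq2^{-j},\label{eq:choice1}\\
\|D^2\psi_j+\varphi_j\,\omega_j\otimes\omega_j\|_\infty\leq2^{-j-4},
\qquad
\Bigl|\int_{B_k}S_j\varphi_j\Bigr|\leq c_j^2.\label{eq:choice2}
\end{gather}
The last condition can be met by the Riemann--Lebesgue lemma.

By \eqref{eq:choice1}, \(\|\psi_j\|_{C^1}\leq C\delta_j\). Since
\(\varphi_j\) vanishes wherever \(|S_j|\geq2^{1-k}\), every partial sum of the
\(\varphi_j\) in block \(k\) is bounded by \(3\cdot2^{-k}\). It follows from
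\eqref{eq:choice2} that \(\sum_jD^2\psi_j\) converges uniformly, with norm at
most \(\sum_{k\geq5}3\cdot2^{-k}+1/16=1/4\). Thus \(\psi\) is \(C^2\) and (a)
holds.

Adding \(\varphi_j\) to \(S_j\) raises \(\int_{B_k}S_j^2\) by at most
\((2+|B_k|)c_j^2\). Hence \(\int_{B_k}S_j^2\leq Ck^N2^{-4k}\) for
\(j\in I_k\), and Chebyshev's inequality gives
\[
\bigl|\{x\in B_k:A_j(x)\neq1\}\bigr|\leq Ck^N2^{-2k}.
\]
The set of \(x\in B_k\) with \(A_j(x)\neq1\) for more than half of the
\(j\in I_k\) has at most twice this measure. The Borel--Cantelli lemma gives
(b).

For (c), insert \(\psi=\sum_i\psi_i\) into \eqref{eq:G}. By Taylor's theorem
and \eqref{eq:choice1}, the terms without \(\psi\) and the terms with \(i<j\)
contribute an affine map plus \(O(2^{-j})\). The terms with \(i>j\) contribute
\(O(\delta_{j+1}/\delta_j)\). Finally,
\(\delta_j^{-1}\psi_j=O(2^{-j})\) and
\[
-\delta_j^{-1}D\psi_j(x+\delta_j\xi)
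=c_jA_j(x)\sin\bigl(\omega_j\cdot\xi+\omega_j\cdot x/\delta_j\bigr)\omega_j
+O(2^{-j}),
\]
which gives the main term.
\end{proof}

\subsection{Application to \texorpdfstring{\(C^2\)}{C2} games}

\begin{theorem}[No ties with \(nd+1\) parameters]\label{thm:C2}
There is \(q\in C^2(\R^N,\R)^n\), depending only on \(n\) and \(d\), such that
\(P_q\) is separating for \(\U^2\).
\end{theorem}

\begin{proof}
Define \(q\) by \eqref{eq:q}, with \(\psi\) and the scales from
Lemma~\ref{lem:probe}. By (a), \(\|Dg-I\|\leq1/4\) on \(\R^N\). So \(g\) is
injective and \(\|(Dg)^{-1}-I\|\leq1/3\).

We first check that the oscillation in (c) is transverse to the image of
\(DG\). For \(w\in\R^N\), differentiating \eqref{eq:G} gives
\[
D\lambda\cdot w=\bigl(e+(I-\Pi)D\psi\bigr)\cdot w+x\cdot(Dg\,w).
\]
Take \(w:=(Dg)^{-1}\Pi\omega\) with \(\omega\in\Omega\). Since
\((I-\Pi)Dg=I-\Pi\), we have \((I-\Pi)w=0\). Therefore
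\begin{equation}\label{eq:transverse}
\bigl|\det\bigl(DG(x),(\Pi\omega,\ x\cdot\Pi\omega)\bigr)\bigr|
=|\det Dg|\,|x\cdot\Pi\omega-D\lambda\cdot w|
=|\det Dg|\,|e\cdot w|
\geq\tfrac16\bigl(\tfrac34\bigr)^N.
\end{equation}

Suppose that \(P_q\) is not separating. Choose \(x\) at which both
\eqref{eq:summable} and (b) hold. The operator \(\Delta_b\) multiplies a sine
wave of frequency \(\omega\) by \(2\sin(\omega\cdot b/2)\) and shifts its
phase. For \(\omega\in\Omega\), the \(L^1(B_1)\) norm of such a wave of unit
amplitude is bounded below, uniformly in \(\omega\) and the phase. By (c),
\eqref{eq:transverse}, and \(L_j\to DG(x)\), the bound \eqref{eq:summable}
therefore implies
\[
\sum_jc_jA_j(x)\prod_{l=0}^{N+1}
\bigl|\sin(\omega_j\cdot b_{l,j}/2)\bigr|<\infty.
\]
Every \(b_l\) is nonzero, so \(\prod_l|\sin(\omega\cdot b_l/2)|\) is bounded
away from zero on some nonempty open subset of \(\Omega\). This subset
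contains \(\omega^{(k)}\) for infinitely many \(k\). By (b) and
\(b_{l,j}\to b_l\), the sums over the corresponding blocks tend to infinity,
a contradiction.
\end{proof}

\begin{remark}[Affine perturbations]
There is a short argument with \(2N\) parameters. Add
\(a_i\cdot x_i+w_{i+1}\cdot x_{i+1}\) to \(u_i\), with indices modulo \(n\).
For almost every \(a\), Sard's theorem makes the equilibrium set countable.
This set does not depend on \(w\), which adds \(w\cdot x\) to welfare, so
almost every \(w\) separates its points.
\end{remark}

\section{Welfare ties with \texorpdfstring{\(nd\)}{nd} parameters}
\label{sec:lower}

In this section \(r\in\{2,\infty\}\), and \(P\subseteq\U^r\) is a
finite-dimensional space with a fixed norm.

\subsection{Local games}

\begin{lemma}[Extension]\label{lem:extension}
Let \(u\) be a \(C^r\) game on an open set \(U\subseteq X^n\), and let
\(K\subseteq U\) be compact. There is \(\tilde u\in\U^r\), equal to \(u\) on
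\(K\), with the following property. If \(\|p\|\leq1\), \(x\in K\), and no
player gains in \(u+p\) by deviating from \(x\) to a profile in \(U\), then
\(x\in\NE(\tilde u+p)\).
\end{lemma}

\begin{proof}
Let \(C\) bound every \(|u_i+p_i|\) on \(K\) for \(\|p\|\leq1\). Choose a
smooth function \(M\) on \(X^n\) with \(M\geq C+|p_i|\) for all such \(p\) and
all \(i\). Choose a smooth cutoff \(0\leq\chi\leq1\) that equals one on \(K\)
and has compact support in \(U\). Put \(\tilde u_i:=\chi u_i-(1-\chi)M\).
After a deviation by player \(i\), the payoff
\(\chi(u_i+p_i)+(1-\chi)(p_i-M)\) is an average of numbers that do not exceed
\((u_i+p_i)(x)\).
\end{proof}

For \(\theta\in\{0,1\}\) and a \(C^{r-1}\) map \(\eta\) from an open subset of
\(X^n\) to \(\R^N\), define
\[
\Phi(u)(x):=\theta W(u,x)+\eta(x)\cdot F(u,x).
\]
Call \(\Phi\) \emph{adapted to \(P\)} if one of the following holds on that
open set.
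\begin{enumerate}
\item[(A)] \(\theta=1\), \(F(P,x)=\R^N\) for all \(x\), and \(\Phi(p)\) is
constant for each \(p\in P\).
\item[(B)] \(\theta=0\) and \(F(P,x)=\eta(x)^\perp\) for all \(x\).
\end{enumerate}
Under (B), \(\Phi(p)=0\) for each \(p\in P\). We want to solve
\(\Phi(u)=0\). When \(r=2\) the coefficient \(\eta\) is only \(C^1\), and the
method of characteristics need not give a \(C^2\) solution. A solution on a
large set will be enough. Below, a game is \emph{quadratic} if its payoffs are
polynomials of degree at most two.

\begin{lemma}[Solutions on a set of density one]\label{lem:solve}
Let \(\Phi\) be adapted to \(P\), and let \(\eta(\bar x)\neq0\). Let \(\pi\)
be a quadratic game for which \(F(\pi,\,\cdot\,)\), \(\Phi(\pi)\), and
\(D\Phi(\pi)\) vanish at \(\bar x\). Then there is a \(C^r\) game \(u\) near
\(\bar x\), with the same second-order Taylor polynomial as \(\pi\) at
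\(\bar x\), such that \(\{\Phi(u)=0\}\) has Lebesgue density one at
\(\bar x\).
\end{lemma}

\begin{proof}
Choose a coordinate vector \(e_*\), belonging to player \(i\), and a closed
cube \(Q_0\) centered at \(\bar x\), of side less than one, on which
\(\eta_*:=e_*\cdot\eta\) does not vanish. For \(x'\in Q_0\), consider games
\(\zeta\) whose only nonzero component is
\begin{equation}\label{eq:corrector}
\zeta_i(x)=\bigl(e_*\cdot(x-x')\bigr)\bigl(A+B\cdot(x-x')\bigr),
\qquad A\in\R,\quad B\in\R^N.
\end{equation}
At \(x'\) we have
\[
\Phi(\zeta)=\eta_*A,
\qquad
D\Phi(\zeta)=A(\theta e_*+D\eta_*)+\eta_*B+(\eta_i\cdot B_i)e_*.
\]
The linear map acting on \(B\) has determinant \(2\eta_*^N\). Thus the value
and derivative of \(\Phi(\zeta)\) at \(x'\) can be prescribed freely. They
determine \((A,B)\), with bounds uniform on \(Q_0\).

If \(r=\infty\), use characteristics to solve
\(\theta\zeta_i+\eta_i\cdot D_i\zeta_i=-\Phi(\pi)\) near \(\bar x\), with
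\(\zeta_i=0\) on the noncharacteristic hyperplane
\(e_*\cdot(x-\bar x)=0\). The second-order Taylor polynomial of \(\zeta_i\)
has the form \eqref{eq:corrector} with \(x'=\bar x\), so it vanishes by the
preceding paragraph. Take \(u:=\pi+\zeta\).

Now let \(r=2\). Subdivide \(Q_0\) repeatedly into \(3^N\) equal cubes. To
each cube \(Q\), with center \(x_Q\), we attach a game \(u_Q=\pi_Q-p_Q\),
where \(\pi_Q\) is quadratic and \(p_Q\in P\), such that
\begin{equation}\label{eq:invariant}
F(\pi_Q,x_Q)=0,\qquad \Phi(u_Q)(x_Q)=0,\qquad D\Phi(u_Q)(x_Q)=0.
\end{equation}
Start with \(\pi_{Q_0}:=\pi\) and \(p_{Q_0}:=0\). Suppose that \(Q\) has side
\(h\), and put \(M:=\|\pi_Q\|_{C^2(Q_0)}\). Since \(\Phi(p_Q)\) is constant,
\[
D\Phi(u_Q)=\theta\,DW(\pi_Q)+\eta^{\mathsf T}DF(\pi_Q)
+F(\pi_Q)^{\mathsf T}D\eta.
\]
The first two terms are \(CM\)-Lipschitz, and the third is \(O(Mh)\) on
\(Q\). By \eqref{eq:invariant},
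\begin{equation}\label{eq:defect}
|D\Phi(u_Q)|\leq CMh,\qquad|\Phi(u_Q)|\leq CMh^2\qquad\text{on }Q.
\end{equation}

Let \(Q'\) be a child of \(Q\), with center \(x'\). Choose \(\zeta\) as in
\eqref{eq:corrector} so that \(\Phi(u_Q+\zeta)\) and its derivative vanish at
\(x'\). Then \(|A|\leq CMh^2\) and \(|B|\leq CMh\). Next choose \(p\in P\)
with
\[
F(p,x')=-F(\pi_Q+\zeta,x'),\qquad\|p\|\leq CMh.
\]
Under (B) the right side lies in \(F(P,x')\) because
\(\Phi(u_Q+\zeta)(x')=0\). The norm bound is available in both cases because
\(F(\,\cdot\,,x)|_P\) has constant rank on the compact set \(Q_0\). Let
\(\bar p\) be the second-order Taylor polynomial of \(p\) at \(x'\), and put
\[
\pi_{Q'}:=\pi_Q+\zeta+\bar p,\qquad p_{Q'}:=p_Q+p.
\]
For the central child take \(\zeta=p=0\). Then \eqref{eq:invariant} holds for
\(Q'\). The norm \(M\) grows by a factor of at most \(1+Ch\), so it is bounded
over all generations. The increment
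\(w_{Q'}:=u_{Q'}-u_Q=\zeta+\bar p-p\) satisfies
\[
|D^\mu w_{Q'}|\leq Ch^{3-\mu}\quad\text{on }Q',\qquad\mu=0,1,2.
\]

For a cube \(Q\neq Q_0\) of side \(h\), let \(Q^\circ\) be the concentric open
cube of side \((1-h^{1/4})h\). Choose a smooth cutoff \(\chi_Q\), supported in
the interior of \(Q\) and equal to one on \(Q^\circ\), with
\(|D^\mu\chi_Q|\leq Ch^{-5\mu/4}\). Define
\[
u:=\pi+\sum_{Q\neq Q_0}\chi_Qw_Q.
\]
The generation of side \(h\) contributes \(O(h^{1/2})\) in \(C^2\) norm, so
\(u\) is \(C^2\). Each generation's contribution vanishes near \(\bar x\), so
\(u\) has the required Taylor polynomial.

Let \(h_j\) be the side in generation \(j\). Suppose that \(x\) lies in the
generation-\(j\) cube centered at \(\bar x\), and in some \(Q^\circ\) of every
later generation. Near \(x\), the later partial sums then coincide with the
corresponding games \(u_Q\). So \(\Phi(u)(x)=0\) by \eqref{eq:defect}. The
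fraction of the central cube that this excludes is at most
\(N\sum_{k>j}h_k^{1/4}\), which tends to zero.
\end{proof}

\subsection{Construction of ties}

\begin{theorem}[Ties with at most \(nd\) parameters]\label{thm:lower}
Let \(r\in\{2,\infty\}\), and let \(P\subseteq\U^r\) be a linear subspace of
dimension at most \(N\). There is \(u\in\U^r\) such that \(u+p\) has a tie for
a set of \(p\in P\) of positive measure.
\end{theorem}

\begin{proof}
Consider the maximum over \(x\) of \(\dim F(P,x)\). If it is less than
\(N-1\), enlarge \(P\) by subsidies \(\ell^a\) until it equals \(N-1\). It
suffices to show that the enlarged space is not separating. We may therefore
assume that, on some nonempty open set, either \(\dim F(P,x)=\dim P=N\) or
\(\dim F(P,x)=N-1\).

Given a profile \(\bar x\), a vector \(w\in\R^N\), and a symmetric
\(N\times N\) matrix \(H\) with \(d\times d\) blocks \(H_{ik}\), put
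\(z:=x-\bar x\) and
\begin{equation}\label{eq:pi}
\pi_i(x):=\tfrac12z_i\cdot H_{ii}z_i+\sum_{k\neq i}z_i\cdot H_{ik}z_k
+w_{i+1}\cdot z_{i+1},
\end{equation}
with indices modulo \(n\). Then \(F(\pi,x)=Hz\). At \(\bar x\) we have
\(W(\pi)=0\), \(DW(\pi)=w\), \(\Phi(\pi)=0\), and
\(D\Phi(\pi)=\theta w+H\eta(\bar x)\).

In the first two cases below we apply Lemma~\ref{lem:solve} at two profiles
\(x^1,x^2\) that differ in every player's strategy, with every \(H_{ii}\)
negative definite. This defines \(u\) on two small cubes, and no unilateral
deviation leads from one cube to the other. For small \(p\), each
\(u_i+p_i\) is concave in \(x_i\) on each cube. After extending \(u\) by
Lemma~\ref{lem:extension}, every zero of \(F(u+p,\,\cdot\,)\) near \(x^1\) or
\(x^2\) is thus an equilibrium, for small \(p\).

\emph{Case 1: \(\dim F(P,x)=\dim P=N\).}
Choose \(x^1,x^2\) as above in the open set where this holds. Choose a linear
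functional \(c\) on \(P\) that differs from \(W(\,\cdot\,,x^1)\) and from
\(W(\,\cdot\,,x^2)\). The identity
\[
W(p,x)+\eta(x)\cdot F(p,x)=c(p)\qquad\text{for all }p\in P
\]
defines a \(C^{r-1}\) map \(\eta\), nonzero at \(x^1\) and \(x^2\), and (A)
holds. At \(x^\kappa\), for \(\kappa=1,2\), use \eqref{eq:pi} with \(H:=-I\)
and \(w:=\eta(x^\kappa)\).

The implicit function theorem gives equilibria \(x^\kappa(p)\) of \(u+p\), and
each map \(p\mapsto x^\kappa(p)\) is a local \(C^1\) diffeomorphism. Hence
\(\Phi(u)\) vanishes at both equilibria for a set of \(p\) of density one at
the origin. For these \(p\),
\[
W\bigl(u+p,x^\kappa(p)\bigr)=\Phi(u+p)\bigl(x^\kappa(p)\bigr)=c(p),
\qquad\kappa=1,2.
\]

In the remaining cases, shrink the open set so that
\(F(P,x)=\eta(x)^\perp\) for a \(C^{r-1}\) unit vector field
\(\eta=(\eta_1,\ldots,\eta_n)\). Then (B) holds.

\emph{Case 2: at some point, at least two blocks \(\eta_i\) are nonzero.}
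Choose \(x^1,x^2\) near that point. At \(x^\kappa\), use \eqref{eq:pi} with
\(w:=\eta(x^\kappa)\) and \(H:=-(I-ww^{\mathsf T})\). The blocks \(H_{ii}\)
are negative definite because every \(|w_i|<1\). Consider the equations
\[
(I-ww^{\mathsf T})F(u+p,x)=0,\qquad W(u+p,x)-\tau=0,
\]
with values in \(w^\perp\times\R\). At \((x,p,\tau)=(x^\kappa,0,0)\), their
derivative in \(x\) is invertible and their derivative in \((p,\tau)\) is
surjective. They therefore define a \(C^1\) submersion \(x^\kappa(p,\tau)\).
So \(\Phi(u)\) vanishes at both \(x^1(p,\tau)\) and \(x^2(p,\tau)\) for a set
of \((p,\tau)\) of density one at the origin.

At either of these profiles, \(F(u+p,x)\) is parallel to \(\eta(x^\kappa)\)
and orthogonal to the nearby vector \(\eta(x)\), so it vanishes. Both profiles
are then equilibria with welfare \(\tau\). By Fubini's theorem, ties occur for
a set of \(p\) of positive measure.

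\emph{Case 3: at every point, only one block of \(\eta\) is nonzero.}
Near a profile \(\bar x\) this is always the same block, say that of player 1.
The gradients \(D_1p_1(x)\), for \(p\in P\), then fill the hyperplane
\(\eta_1(x)^\perp\subseteq\R^d\). Choose \(d-1\) elements of \(P\) for which
these gradients are independent at \(\bar x\), and let \(\varphi\) be the
vector of the corresponding functions \(p_1-p_1(\bar x)\). Put
\(\tau:=\eta_1(\bar x)\cdot(x_1-\bar x_1)\). Then
\((\varphi,\tau,x_{-1})\) are \(C^r\) coordinates on a small coordinate box
\(U\) about \(\bar x\). In these coordinates every \(p_1\) is independent of
\(\tau\). Define
\[
u_1:=-|\varphi|^2,\qquad u_i:=-|x_i-\bar x_i|^2-\tau^2\quad(i\geq2).
\]

For small \((\tau,p)\), the implicit function theorem solves player 1's
first-order conditions in \(\varphi\), together with those of the other
players, for \((\varphi,x_{-1})\). Call the resulting profile \(x(\tau,p)\).
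Player 1's payoff is concave in \(\varphi\) and independent of \(\tau\), and
every other payoff is concave in its own strategy near \(\bar x\). After
extending \(u\) by Lemma~\ref{lem:extension}, each \(x(\tau,p)\) is thus an
equilibrium. Its welfare is continuous in \((\tau,p)\) and equals
\(-(n-1)\tau^2\) at \(p=0\). Fix a small \(\tau_0>0\). For all sufficiently
small \(p\), welfare is higher at \(\tau=0\) than at \(\tau=\pm\tau_0\). The
intermediate value theorem gives a tie.
\end{proof}

\section{A polynomial probe for smooth games}\label{sec:smooth}

The proof of Theorem~\ref{thm:C2} relies on the roughness of \(q\). For smooth
games we instead count the Taylor coefficients of a doubly ruled graph. Put
\[
m:=2N(N+2)^2,\qquad k:=m+N+1,
\]
and let \(j^k\) denote the Taylor polynomial of degree \(k\) at the origin.

A \emph{ruling} is a tuple \(\rho=(\gamma,a_0,v_0,f)\). Here
\(\gamma\in\R^N\), the map \(a_0\) is a germ of a \(C^k\) diffeomorphism of
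\(\R^N\) fixing the origin, and \(v_0,f\) are germs of real \(C^k\) functions
at the origin of \(\R^N\). A ruling defines a germ \(V_\rho\) at the origin of
\(\R^{N+1}\) by
\begin{equation}\label{eq:ruling}
V_\rho\bigl(a_0(t)+s(\gamma+t),\ s\bigr)=v_0(t)+sf(t).
\end{equation}
Let \(\mathcal B\) be the set of polynomials \(j^mf\) arising from pairs of
rulings \(\rho,\rho'\) with \(\gamma\neq\gamma'\) and
\(j^kV_\rho=j^kV_{\rho'}\).

We use three standard facts~\cite[Chapter~2]{bcr}. A projection of a
semialgebraic set is semialgebraic. A semialgebraic set is a finite union of
smooth manifolds. A semialgebraic set of measure zero lies in the zero set of
a nonzero polynomial.

\begin{lemma}[Doubly ruled jets are exceptional]\label{lem:jets}
There is a nonzero polynomial \(\Theta\) in the coefficients of \(j^mf\) that
vanishes on \(\mathcal B\).
\end{lemma}

\begin{proof}
The polynomial \(j^kV_\rho\) is a rational function of \(\gamma\) and of
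\(j^ka_0,j^kv_0,j^kf\), with powers of \(\det Da_0(0)\) as denominators. We
may therefore restrict to data that are polynomials of degree at most \(k\).
The pairs \((\rho,\rho')\) in the definition of \(\mathcal B\) then form a
semialgebraic set, and \(\mathcal B\) is a projection of it. By the facts
above and Sard's theorem, it is enough to show that this projection is nowhere
a submersion on any smooth manifold of such pairs.

Fix a point \((\rho,\rho')\) of such a manifold, and let dots denote
derivatives along a curve in it through that point. The variations
\(h:=\dot V_\rho\) and \(h':=\dot V_{\rho'}\) satisfy \(j^kh=j^kh'\). In the
coordinates \((t,s)\) of \eqref{eq:ruling},
\[
h=\dot v_0+s\dot f
-(Dv_0+sDf)\cdot(Da_0+sI)^{-1}(\dot a_0+s\dot\gamma).
\]
Put \(J:=\det(Da_0+sI)\). Then \(Jh\) is a polynomial in \(s\) of degree at
most \(N+1\), and its coefficient of \(s^{N+1}\) is
\(\dot f-Df\cdot\dot\gamma\). Let \(\partial\) denote differentiation in \(s\)
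at fixed \(t\), viewed as a vector field on \((a,s)\)-space. Its value at the
origin is \((\gamma,1)\), and
\begin{equation}\label{eq:ode}
\partial^{N+2}(Jh)=0,
\qquad
\partial^{N+1}(Jh)=(N+1)!\,(\dot f-Df\cdot\dot\gamma).
\end{equation}
The same holds with primes.

Let \(\mathcal H\) be the space of polynomials \(\varphi\) on \(\R^{N+1}\), of
degree at most \(k\), such that
\[
j^{k-N-2}\,\partial^{N+2}(J\varphi)=0,
\qquad
j^{k-N-2}\,(\partial')^{N+2}(J'\varphi)=0.
\]
It depends only on \((\rho,\rho')\), and it contains \(j^kh\). Since \(J\) and
\(J'\) are nonzero at the origin, the lowest homogeneous part of any nonzero
\(\varphi\in\mathcal H\) is annihilated by the \((N+2)\)th powers of the
constant vector fields \((\gamma,1)\) and \((\gamma',1)\). These are
independent, so choose linear coordinates in which they are the first two
coordinate fields. That homogeneous part then involves only monomials of
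degree at most \(N+1\) in each of the first two variables. Projection onto
these monomials is thus injective on \(\mathcal H\), and
\[
\dim\mathcal H\leq(N+2)^2\binom{m+2N}{N-1}
\leq(N+2)^2\,\frac Nm\exp\Bigl(\frac{N^2}{m}\Bigr)\binom{m+N}{N}
<\frac23\binom{m+N}{N}.
\]
By the second identity in \eqref{eq:ode}, \(j^m\dot f\) is a linear function
of \((j^kh,\dot\gamma)\). The projection therefore has rank at most
\(\dim\mathcal H+N\). This is less than \(\binom{m+N}{N}\), the dimension of
its target.
\end{proof}

\begin{theorem}[A polynomial probe]\label{thm:smooth}
There is a polynomial game \(q\) of degree at most \(4N(N+2)^2\), depending
only on \(n\) and \(d\), such that \(P_q\) is separating for \(\U^r\) whenever
\(2N(N+2)^2+N+2\leq r\leq\infty\).
\end{theorem}

\begin{proof}
Choose a polynomial \(f\) of degree at most \(m\), close to
\(f^0(t):=\frac12|t|^2+e\cdot t\), with \(\Theta(f)\neq0\). By \eqref{eq:G},
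the identity \(\lambda=f\circ g\) is the first-order equation
\[
\tfrac12|x|^2+e\cdot x+\psi-x\cdot\Pi D\psi=f(x-\Pi D\psi).
\]
Prescribe \(\psi=f(0)\) on the hyperplane \(e\cdot x=0\), and
\(D\psi(0)=0\). These data are noncharacteristic because \(Df(0)\cdot e\) is
close to one. So there is a smooth local solution, whose Taylor coefficients
depend continuously on \(f\). For \(f=f^0\) it is zero. We may thus assume
that \(\|D^2\psi(0)\|<1/2\).

Replace \(\psi\) by the polynomial \(j^{m+1}\psi-C|x|^{2m}\), and define \(q\)
by \eqref{eq:q}. This does not change \(j^mg\) or \(j^m\lambda\). For large
\(C\), we have \(D^2\psi\leq\frac34I\) on all of \(\R^N\). The first block of
\(g\) is then strongly monotone in \(x_1\), and its other blocks are
\(x_{-1}\). Hence \(g\) is an analytic diffeomorphism of \(\R^N\). Put
\[
f_x(t):=\lambda\bigl(g^{-1}(g(x)+t)\bigr).
\]
The analytic function \(x\mapsto\Theta(j^mf_x)\) equals \(\Theta(f)\neq0\) at
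the origin. Therefore \(j^mf_x\notin\mathcal B\) for almost every \(x\).

Suppose that some \(u\in\U^{k+1}\) has ties for a set of parameters of
positive measure. The branches in Lemma~\ref{lem:branches} are then \(C^k\).
The derivative of a \(C^1\) function vanishes at almost every zero of the
function. By iteration, \(\Gamma\) and all its derivatives up to order \(k\)
vanish on a set of positive measure. At a point \((a,s)\) of this set, put
\(x:=\hat x(a,s)\) and \(x(t):=g^{-1}(g(x)+t)\). The ruling
\[
\gamma:=g(x),\qquad
a_0(t):=\alpha(x(t),s)-a,\qquad
v_0(t):=v(x(t),s),\qquad f_x
\]
describes welfare along the first branch, with \((a,s)\) moved to the origin.
The second branch gives a ruling in the same way, and \(\gamma'\neq\gamma\)
because \(g\) is injective. Hence \(j^mf_x\in\mathcal B\). This holds for a
set of \(x\) of positive measure, a contradiction.
\end{proof}

Theorems~\ref{thm:C2}, \ref{thm:lower}, and~\ref{thm:smooth} together prove
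Theorem~\ref{thm:main}.

\section{Generalizations}\label{sec:generalizations}

\begin{corollary}[Positive welfare weights]
Theorem~\ref{thm:main} remains true when welfare is \(\sum_i\mu_iu_i\) for
fixed weights \(\mu_1,\ldots,\mu_n>0\).
\end{corollary}

\begin{proof}
The linear automorphism \(u\mapsto(\mu_iu_i)_i\) of \(\U^r\) preserves
equilibria and carries weighted welfare to utilitarian welfare.
\end{proof}

\begin{remark}[One player]
For \(n=1\) and \(r\in\{2,\infty\}\), the least dimension is \(d\). Two
maximizers of \(u+\ell^a\) are two subgradients at \(a\) of the convex
function \(a\mapsto\sup_x(u(x)+a\cdot x)\), and this occurs only on a null
set. For a space of dimension less than \(d\), Case~3 in the proof of
Theorem~\ref{thm:lower} produces a curve of maximizers. The extra parameter is
thus needed exactly when there is more than one player.
\end{remark}

\begin{remark}[Scope]
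The results concern linear families of perturbations and pure equilibria on
open strategy sets. We do not determine the least dimension for
\(3\leq r<\infty\). In that range Theorem~\ref{thm:lower} excludes spaces of
\(C^\infty\) perturbations of dimension at most \(nd\), and
Theorem~\ref{thm:smooth} gives the upper bound \(nd+1\) for large \(r\). We
also do not know whether a space of \(C^\infty\) perturbations of dimension
\(nd+1\) can be separating for all \(C^2\) games.
\end{remark}

\end{document}
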